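# A non-oscillation framework for inexact semi-algebraic algorithms and its applications to cascades and active sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence convergence theorems for inexact nonconvex algorithms ask for summable errors. The errors produced by another convergent algorithm need not be summable, so these theorems cannot be applied twice in a row. We give a framework whose conclusion has the same form as its hypothesis. It covers bounded iterates of the proximal gradient algorithm, a DC algorithm and ADMM on semi-algebraic problems with one smooth term, under standard stepsize bounds. With noise $O(k^{-\alpha})$, $\alpha>1$, the iterates stay within $O(k^{-\beta})$ of a curve in a Hardy field, for every $\beta<\alpha-1$. Consequently, a bounded cascade of $m$ such algorithms converges if the noise in the $i$-th one is $O(k^{-\alpha_i})$ with $\alpha_i>m-i+1$. Each threshold is sharp.

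Applying the framework at successively finer scales, we also prove a discrete form of the finiteness conjecture for gradient flows. Let $f$ be semi-algebraic with $L$-Lipschitz gradient, and let $g$ be convex polyhedral. Then a bounded noise-free proximal gradient sequence for $f+g$, with constant stepsize below $1/L$, eventually stays inside or outside each semi-algebraic set. In particular, supports and active sets become constant without any nondegeneracy assumption.

## 1 Introduction

Consider the problem
$$\min_x\ F(x)=f(x)+g(x),\tag{1}$$
where $f$ has an $L$-Lipschitz gradient, $g$ is proper and lower semicontinuous, and both are semi-algebraic. Attouch, Bolte and Svaiter [4] showed that a bounded sequence converges to a critical point of $F$ if it satisfies a sufficient descent condition, a relative error condition and a continuity condition. Sun, Jiang, Cheng and Zhu [17] extended this to noise that the algorithm does not control. For coercive $F$ and $0<h<1/L$, they proved that
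$$x^{k+1}\in\operatorname{prox}_{hg}\big(x^k-h\nabla f(x^k)+e^k\big)\tag{2}$$
has finite length whenever $\|e^k\|=O(k^{-\alpha})$ with $\alpha>1$.

### 1.1 Motivation: noise produced by another algorithm

Often $f$ depends on a parameter that a second algorithm is still computing. This happens in two-stage estimation and in simultaneous layerwise training. The noise in (2) is then comparable to the distance from the second algorithm to its limit. For gradient descent on $y^4$, this distance has order $k^{-1/2}$, which is not even square summable.

The three conditions of [4] cannot settle this situation. The sequence
$$y^k=k^{-1/2}(\cos\log k,\ \sin\log k)$$
satisfies all of them for $\|y\|^4$: the decrease has order $k^{-3}$, and both the step and the gradient have order $k^{-3/2}$. Yet the projected gradient iteration $x^{k+1}=\Pi_{[-1,1]}(x^k+y_1^k)$ visits both endpoints infinitely often.

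The question is therefore whether actual algorithms can spiral in this way, and what property of the output of one algorithm makes it a safe input for the next.

### 1.2 New framework, assumption and proof

We call a bounded sequence *$\alpha$-regular* if it lies within $O(k^{-\beta})$ of a curve in a Hardy field, for every $\beta<\alpha$. Such a curve does not oscillate, but it may converge very slowly. We show that, for $\alpha>1$, an $\alpha$-regular input produces an $(\alpha-1)$-regular output of finite length.

The proof starts from a time-dependent version of the pseudo sufficient descent and pseudo relative error conditions of [17]:
$$\begin{cases}
G_k(u^k)+a\|u^k-u^{k'}\|^2\le G_k(w)+b\big(\|w-u^{k'}\|^2+\eta(k)^2\big)\quad\text{for all }w,\\[2pt]
\operatorname{dist}\big(0,\hat\partial G_k(u^k)\big)\le b\big(\|u^k-u^{k'}\|+\eta(k)\big).
\end{cases}\tag{3}$$
Here $a,b>0$, and either $k'=k-1$ for all $k$ or $k'=k+1$ for all $k$. We prove that (3) forces a bounded sequence to converge when $G_k$ is semi-algebraic with Hardy parameters and $\eta$ is an integrable Hardy germ.

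Our algorithms still satisfy (3) after a change of variables $u^k=(x^k-c(k))/\lambda(k)$. We construct a Hardy curve $c$ whose coordinates return infinitely often to those of $x^k$, and a Hardy scale $\lambda$ with $\limsup\|u^k\|=1$. Then $u^k$ cannot converge. It follows that $\lambda$ is no larger than the noise allows.

### 1.3 Related work

Other frameworks with additive errors appear in [7, 12, 15]. They impose summability conditions on the errors. The analysis of layerwise training in [6] likewise assumes that the upstream error is summable.

For analytic gradient flows, Kurdyka, Mostowski and Parusiński [14] proved Thom's conjecture that the secants converge. The stronger finiteness, or non-oscillation, conjecture of Moussu and Kurdyka (see [13]) is proved in the recent preprints [19, 20]. Those theorems concern continuous time, and we do not use them. For discrete gradient descent, directional alignment under genericity assumptions is studied in [5].

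Finite identification of active constraints is classical under nondegeneracy [8]. Without it, the results of [11] confine the late iterates to a range of strata, but do not single out one stratum.

We borrow three ideas. Building a desingularizing function from a curve of small slopes goes back to [13]; see [9] for moving sets. Adding a scalar variable to the objective is the device of [17]. The gluing in Section 3.2 adapts constructions of Sjödin and of Aschenbrenner, van den Dries and van der Hoeven [3]; we add the requirement that the glued germ touch a prescribed sequence. Our one deep external input is the theory of maximal Hardy fields [1, 2], used through Lemma 1.

### 1.4 Contribution and organization

All results concern semi-algebraic data and bounded iterates.

1. Theorem 1 passes regularity from input to output. It applies to the proximal gradient algorithm with $h<1/L$, to a DC algorithm with smooth concave part, and to ADMM with penalty above $2L$. The function $g$ may be nonconvex and discontinuous.
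2. Theorem 2 gives sharp noise thresholds for cascades of these algorithms, of any depth.
3. Theorem 3 treats (2) without noise and with $h<1/L$. It proves exact non-oscillation when $g$ is convex polyhedral, which includes gradient descent. When $\operatorname{prox}_{hg}$ is merely Lipschitz, it proves non-oscillation up to a superexponentially small correction.

Section 2 collects preliminaries, Section 3 develops the framework, Section 4 contains the applications, and Section 5 concludes.

## 2 Preliminaries

Statements about sequences and germs are meant for all large $k$ or $t$. We write $O_\infty(a_k)$ for a sequence that is $O(k^{-N}a_k)$ for every $N$. The letter $C$ denotes a constant that may change.

### 2.1 Subdifferential and semi-algebraic functions

If $G(u)$ is finite, the Fréchet subdifferential $\hat\partial G(u)$ consists of the vectors $v$ with
$$G(w)\ge G(u)+\langle v,w-u\rangle+o(\|w-u\|).$$
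Otherwise it is empty. We call $u$ critical if $0\in\hat\partial G(u)$. The set $\operatorname{prox}_{g}(v)$ consists of the minimizers of $g+\frac12\|\cdot-v\|^2$.

We use the standard properties of semi-algebraic sets [10]: quantifier elimination, semi-algebraic choice, $C^1$ cell decomposition and dimension theory. In particular, the members of a semi-algebraic family of one-variable functions are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

### 2.2 Hardy fields

A *Hardy field* is a field of germs at $+\infty$ of real $C^\infty$ functions that is closed under differentiation. Each Hardy field lies in a maximal one. A maximal Hardy field contains $\mathbb R$ and $t$, is real closed, and is closed under exponentials, logarithms and integration [2, 16]. Hence it is closed under semi-algebraic functions.

Every Hardy germ has constant sign and is monotone. Thus bounded germs have integrable derivatives. Also, an inequality between germs of one Hardy field holds eventually as soon as it holds at infinitely many integers.

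We write $s^\dagger=s'/s$. By l'Hôpital's rule, $s=O(t^r)$ implies $s'=O(t^{r-1})$ for $r\ne0$. In particular, $t^{-C}\le s\le t^C$ implies $s(t\pm1)\sim s(t)$.

Germs are *compatible* if they lie in a common Hardy field. A *Hardy curve* is a tuple of compatible germs.

**Convention.** The germs in the hypotheses of a statement are compatible. The germs it produces can be chosen compatible with any countable compatible family containing those in the hypotheses.

**Definition 1.** Let $0<\alpha\le\infty$. A bounded sequence $(p^k)$ is *$\alpha$-regular* if there is a Hardy curve $\pi$ with $p^k-\pi(k)=O(k^{-\beta})$ for every $\beta<\alpha$.

A *cut* of a maximal Hardy field $K$ is a partition into nonempty sets $K^-<K^+$. For $a\in K$, put $\sigma=1$ if $a\in K^-$ and $\sigma=-1$ otherwise, and let
$$S=\{s\in K:\ s>0,\ a+\sigma s\text{ is on the same side as }a\}.$$
We call $a$ a *center* of the cut if $2S\subset S$.

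**Lemma 1** ([1, 2]). *Let $K$ be a maximal Hardy field, consider a cut without a center, and let $Q\neq0$ be a differential polynomial in one indeterminate over $K$. There are $a,b\in K$ on opposite sides of the cut and a positive nonintegrable $\phi\in K$ with the following property. Write $Q(a+(b-a)Y)$ as a polynomial in $Y,\delta Y,\delta^2Y,\dots$, where $\delta=\phi^{-1}\frac d{dt}$. Then its constant term $Q(a)$ is nonzero, and all its other coefficients are $o(Q(a))$.*

Here is the translation from the cited results. Let $\ell$ realize the cut in an ordered field extension. Since there is no center and $\mathbb R\subset K$, the valuations of the elements $\ell-a$, $a\in K$, have no maximum. The field $K$ is $\omega$-free and newtonian by [2, Theorem 11.19] in its $C^\infty$ version. So it has no proper immediate differentially algebraic asymptotic extension [1, Theorem 14.0.2]. By [1, Lemma 11.4.8], $Q$ does not vanish at $(K,\ell)$ in the sense of [1, §11.4]. This gives $a,b$ on opposite sides for which $Q(a+(b-a)Y)$ has Newton degree zero, which is the stated property.

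## 3 Convergence analysis

### 3.1 Finite length with a moving objective

**Lemma 2.** *Let $(X_p)$ be a uniformly bounded semi-algebraic family of subsets of $\mathbb R^n$, and let $\pi$ be a Hardy curve with $X_{\pi(k)}\ne\emptyset$. There is an integrable germ $\mu$ such that the Hausdorff distance between $X_{\pi(k)}$ and $X_{\pi(k\pm1)}$ is less than $\mu(k)$.*

*Proof.* Replace $\pi$ by a transcendence basis over $\mathbb R$ chosen among its coordinates. If the basis is empty, the family is constant along $\pi$. Otherwise $\pi(t)$ eventually avoids each nowhere dense semi-algebraic set. We may therefore assume that the parameter set $U$ is open, that all $X_p$ are nonempty, and remove nowhere dense sets from $U$ at will.

Let $D(p,y)=\operatorname{dist}(y,X_p)$, with $y$ in an open cube $V$ containing all $X_p$. This function is bounded, $1$-Lipschitz in $y$, and $C^1$ on a dense open semi-algebraic set $\Omega\subset U\times V$. After shrinking $U$, every fibre $\Omega_p$ is dense in $V$. The Lipschitz property then makes $D$ continuous. Put
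$$\Lambda(p,v)=\sup_{y\in\Omega_p}|\partial_pD(p,y)v|.$$

Suppose that $\Lambda(p,e_i)=\infty$ on an open box. Choose $y(p,M)\in\Omega_p$ semi-algebraically with $|\partial_{p_i}D|\ge M$. Along a fixed segment in direction $e_i$, outside finitely many points,
$$M\le\Big|\frac{d}{dp_i}D(p,y(p,M))\Big|+\Big\|\frac{d}{dp_i}y(p,M)\Big\|.$$
The integral of the right side is bounded independently of $M$, by piecewise monotonicity. This is a contradiction.

After shrinking $U$, the seminorms $\Lambda(p,\cdot)$ are thus locally uniformly Lipschitz. The argument used for $D$ then lets us assume that $\Lambda$ is continuous.

For segments in $U$ we have
$$|D(p+v,y)-D(p,y)|\le\int_0^1\Lambda(p+sv,v)\,ds.$$
Indeed, this holds for generic $y$ and generic segments, which leave $\Omega$ only finitely often, and it extends by continuity. Hence $X_{\pi(t)}$ moves with Hausdorff speed at most the germ $\mu_0=\Lambda(\pi,\pi')$.

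Choose a Hardy curve $y(t)\in\Omega_{\pi(t)}$ attaining at least half of this supremum. Then $\mu_0/2\le|D(\pi,y)'|+\|y'\|$, which is integrable. Take $\mu=2(\mu_0+t^{-2})$. ∎

**Lemma 3.** *Let $G$ be semi-algebraic with values in $\mathbb R\cup\{+\infty\}$, let $\pi$ be a Hardy curve, and put $G_k=G(\pi(k),\cdot)$. Let $\eta\ge0$ be an integrable germ. Every bounded sequence satisfying (3) has finite length.*

*Proof.* Include $t$ among the coordinates of $\pi$. Let $\|u^k\|\le R$ and $\Delta_k=\|u^k-u^{k'}\|$. Consider the lifted function $G_k(u)+\tau^2$ at points with $\|u\|\le R$ and $|\tau|\le2R\sqrt a$. Let $\gamma_k(s)$ be the infimum of the norms of its Fréchet subgradients at such points of level $s$.

Where $\gamma_k(s)<\infty$, choose such a point $\zeta_k(s)$ having a subgradient $v$ with $\|v\|\le\gamma_k(s)+k^{-2}$. Make this choice semi-algebraic in $(\pi(k),s)$. Wherever $\zeta_k$ is differentiable, the subgradient inequality in both directions gives $\langle v,\zeta_k'(s)\rangle=1$.

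Let $\varphi_k(s)$ be the integral of $\|\zeta_k'\|_1$ over the part of its domain below $s$. It is a sum of boundedly many increments of bounded functions. So it is uniformly bounded and semi-algebraic in $(\pi(k),s)$. Moreover,
$$\varphi_k'\ge\frac1{\gamma_k+k^{-2}}\quad\text{almost everywhere}.\tag{4}$$

Apply Lemma 2 to the sets $\{(u,\varphi_k(G_k(u))):\|u\|\le R,\ G_k(u)<\infty\}$, obtaining $\mu$. Define
$$m=\mu+\eta+t^{-2},\qquad \Phi_k(s)=\int_{-\infty}^s\min\Big\{\varphi_k',\frac1{m(k)}\Big\},\qquad \Psi_k=\Phi_k(G_k(u^k)).$$
The functions $\Phi_k$ again form a bounded semi-algebraic family. Apply Lemma 2 to the sets $\{(\varphi_k(s),\Phi_k(s)):s\in\mathbb R\}$, obtaining $\mu_1$.

By the choice of $\mu$, there is $w$ with
$$\|w-u^{k'}\|\le\mu(k),\qquad |\varphi_k(G_k(w))-\varphi_{k'}(G_{k'}(u^{k'}))|\le\mu(k).$$
Increments of $\Phi_k$ are at most those of $\varphi_k$. Hence $\Phi_k(G_k(w))\le\Psi_{k'}+\mu(k)+2\mu_1(k)$. Since $\Phi_k$ is nondecreasing and $1/m(k)$-Lipschitz, the first condition in (3) gives
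$$\Phi_k\big(G_k(u^k)+a\Delta_k^2\big)\le\Psi_{k'}+(2b+1)m(k)+2\mu_1(k).\tag{5}$$

The points $(u^k,\tau)$ with $0\le\tau\le\sqrt a\Delta_k$ reach every level between $G_k(u^k)$ and $G_k(u^k)+a\Delta_k^2$. At these levels, the second condition in (3) gives $\gamma_k\le C(\Delta_k+m(k))$. By (4), the left side of (5) is therefore at least
$$\Psi_k+\frac{a\Delta_k^2}{C(\Delta_k+m(k))}\ge\Psi_k+\frac aC\big(\Delta_k-m(k)\big).$$
Sum over $k$. The bounded terms $\Psi_k$ telescope for either choice of $k'$. ∎

### 3.2 A Hardy germ touching a given sequence

**Lemma 4.** *For every real sequence $r_k=O(k^C)$ there is a germ $c$, compatible with any given countable compatible family, such that*
$$\limsup_{k\to\infty}\ e^{k^2}\big(r_k-c(k)\big)=0.$$

*Proof.* Let $K$ be a maximal Hardy field containing the given family. Let $K^+$ consist of the $b\in K$ with $r_k<b(k)$ for all large $k$, and put $K^-=K\setminus K^+$. This is a cut $\mathfrak c_0$. If it has an endpoint $c$, comparison with $c\pm e^{-t^3}$ proves the lemma.

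Assume that it has no endpoint. We construct a compatible germ $y_0$ with $y_0(k)\ge r_k$ eventually, and with equality infinitely often.

*Step 1: derived cuts.* Suppose that $\mathfrak c_i$ has no endpoint but has a center $a_i$, with sign $\sigma_i$ and set $S_i$. Define
$$\mathfrak c_{i+1}=\big(\{s^\dagger:s\in S_i\},\ \{s^\dagger:s>0,\ s\notin S_i\}\big).$$
This is a cut, because every element of $K$ has the form $s^\dagger$, and $s^\dagger\le \tilde s^\dagger$ implies $s=O(\tilde s)$. It is invariant under adding integrable germs, so it has no endpoint. Continue until a cut without a center appears, or forever.

We relate functions $y_0,y_1,\dots$ by
$$y_i=a_i+\sigma_iz_i,\qquad z_i>0,\qquad z_i^\dagger=y_{i+1}.\tag{6}$$
Given initial values, a *control* $y_D$ determines $y_0$ by repeated integration. The dependence is monotone, continuous on compact intervals, and uses only past values of the control.

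Say that a function is below a cut if it is eventually at most some element of the lower side. Define "above" similarly. If $y_{i+1}$ is below $\mathfrak c_{i+1}$, then $z_i=O(s)$ for some $s\in S_i$, so $y_i$ is on the side of $a_i$. If $y_{i+1}$ is above, then $y_i$ is on the other side.

Thus one side of $\mathfrak c_D$, which we call *high*, consists of controls giving $y_0(k)>r_k$ for all large $k$. The other side, called *low*, gives $y_0(k)\le r_k$ infinitely often.

*Step 2: two moves.* Let $[b,\tilde b]_\chi$ be a smooth monotone interpolation from $b$, at $\chi=0$, to $\tilde b$, at $\chi=1$. Suppose that the current control is a high germ $b$. Each of the following moves can start arbitrarily late and use an arbitrarily slow smooth function $\chi(t)\in[0,1]$.

*Touch.* Let $\tilde b$ be low. Start at a time after which $y_0(k)>r_k$ always holds. Raise $\chi$ to $1$, keep it there until $y_0(k)\le r_k$ for some $k$, and lower it to $0$. The resulting function exceeds $r_k$ for all large $k$. It is also a lower bound for the functions produced by $[b,\tilde b]_{\vartheta\chi}$, $0\le\vartheta\le1$. So only finitely many indices matter. By continuity, some $\vartheta$ gives $y_0(k)\ge r_k$ throughout, with equality at least once.

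*Switch.* Let $\tilde b$ be high and closer to the cut than $b$. Compare with the solution that uses the control $\tilde b$ from some fixed time on. That solution exceeds $r_k$ beyond some index $k_1$. If we interpolate from $b$ to $\tilde b$ after $k_1$, monotonicity preserves $y_0(k)\ge r_k$.

It remains to perform infinitely many touches while making $y_0$ compatible with the given family.

*Step 3: some $\mathfrak c_D$ has no center.* Let $E\subset K$ be the countable differential field generated by the given family and the $a_i$. List the nonzero differential polynomials over $E$ as $Q_1,Q_2,\dots$. Lemma 1, applied to $Q_1\cdots Q_j$, gives an interval $I_j$ around $\mathfrak c_D$ and a germ $\phi_j$. Choose a high $b_j$ and a low $\tilde b_j$ in $I_1\cap\dots\cap I_j$.

At stage $j$, touch using $b_j,\tilde b_j$, and then switch to $b_{j+1}$. Use affine interpolation. Let the ramps of $\chi$ be translates and reflections of one fixed ramp in the variable $\int\phi_j$, which tends to infinity.

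Write $y_D=a+(b-a)Y$ as in Lemma 1. Bounded germs of $K$ have bounded $\delta$-derivatives. So, from the start of stage $j$ to the start of the next, each $\delta^lY$ has a bound independent of our choices. If the stage starts late enough, $(Q_1\cdots Q_j)(y_D)$ has no zero in this period.

Therefore every $Q_j(y_D)$ is eventually nonzero, and $y_D$ generates a Hardy field over $E$. By (6), $y_0$ is compatible with $E$.

*Step 4: all cuts have centers.* We first prepare suitable intervals.

For $i\ge1$, the set $S_i$ contains all positive integrable germs. It also contains a nonintegrable germ $s_i$. To see this, suppose otherwise. For $s>0$, let $N=\int^ts$ if $s$ is nonintegrable, and $N=\int_t^\infty s$ if it is integrable. Then $s^\dagger-\frac23N^\dagger$ is on the same side of $\mathfrak c_{i+1}$ as $s^\dagger$, while $s^\dagger-\frac43N^\dagger$ is on the other side. So $\mathfrak c_{i+1}$ has no center, a contradiction.

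For $s\ge s_i$ in $K$, we have
$$s^\dagger-s_i^\dagger=-s\,\frac{(s_i/s)'}{s_i}=o(s).$$
Put $d=|a_{i+1}-s_i^\dagger|$. If $s\in S_i$ is large enough, then $|s^\dagger-a_{i+1}|$ is either at least $2d$ or at most $d/2$, because $a_{i+1}$ is a center. In both cases $d\le2|s^\dagger-s_i^\dagger|=o(s)$. After increasing $s_i$ within $S_i$, we thus have
$$s^\dagger-a_{i+1}=o(s)\qquad\text{for all }s\in K,\ s\ge s_i.\tag{7}$$

Let $E$ be the countable differential field generated by the given family and all $a_i,s_i$. Choose successively intervals $J_i=[\underline s_i,\overline s_i]$, $i\ge1$, with $s_i\le\underline s_i\in S_i$ and $\overline s_i\notin S_i$, so that:

* (a) $a_{i+1}+\sigma_{i+1}J_{i+1}\subset[\underline s_i^\dagger,\overline s_i^\dagger]$;
* (b) $|a_{i+1}-a_i|\le\underline s_i/4$ or $|a_{i+1}-a_i|\ge4\overline s_i$;
* (c) if each $z_i$ eventually lies in $J_i$, then for all $i\ge1$ and all positive $s\in E$, we have $z_i\ge s$ when $s\in S_i$, and $z_i\le s$ otherwise.

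Conditions (a) and (b) only require small intervals. For (c), let $\underline s\in S_i$ and $\overline s\notin S_i$. Then $z_i$ eventually lies in $[\underline s,\overline s]$ as soon as $y_{i+1}$ eventually lies in
$$[\underline s^\dagger+s_{i+1},\ \overline s^\dagger-s_{i+1}].$$
This is an interval around $\mathfrak c_{i+1}$. Hence each of the countably many requirements in (c) can be enforced at any deeper level, and we assign finitely many to each level.

Consider the conditions
$$z_i\in J_i,\qquad|z_i^\dagger-a_{i+1}|\le z_i/2.\tag{$8_i$}$$
The second one says that $z_{i+1}\le z_i/2$ whenever $z_{i+1}$ is defined. By (b), condition $(8_{i+1})$ forces
$$(z_{i+1}/z_i)^\dagger=(a_{i+2}-a_{i+1})-\sigma_{i+1}z_{i+1}+(z_{i+1}^\dagger-a_{i+2})$$
to have modulus at least $\underline s_{i+1}/4$, with a sign independent of the function $z_{i+1}$.

To find this sign, let $z_{i+1}$ be the endpoint of $J_{i+1}$ for which $y_{i+1}$ is above its cut. Then $z_i\in K\setminus S_i$, and (7) gives both $(8_{i+1})$ and $z_{i+1}/z_i\to0$. So the sign is negative. Together with (a), this shows that at late times $(8_{i+1})$ preserves $(8_i)$. If it holds forever, it also forces $z_{i+1}=o(z_i)$.

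Now carry out the moves. Stage $D\ge1$ starts, sufficiently late, with $z_D$ equal to the high endpoint of $J_D$. Touch using the other endpoint. Then switch to a germ $z_D\in J_D$ for which $z_{D+1}$ is the high endpoint of $J_{D+1}$. Such a germ exists by (a), and it is high.

In both moves, interpolate between germs $s,\tilde s\in J_D$ by
$$\frac1{z_D}=\frac{1-\chi}{s}+\frac{\chi}{\tilde s},\qquad|\chi'|\le\underline s_D/4.$$
This is possible because $\underline s_D$ is nonintegrable. By (7),
$$\frac{|z_D^\dagger-a_{D+1}|}{z_D}=\Big|\Big(\frac1{z_D}\Big)'+\frac{a_{D+1}}{z_D}\Big|\le o(1)+\frac14.$$
So $(8_D)$ holds during stage $D$, and all earlier conditions persist. The resulting function satisfies (c), and $z_{i+1}=o(z_i)$ for all $i\ge1$.

Finally, $E[z_0,z_1,\dots]$ is a differential ring by (6). The quotient of two distinct monomials, with coefficients in $E$, has logarithmic derivative
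$$e+n\,z_{j+1}(1+o(1)),\qquad e\in E,\quad n\in\mathbb Z\setminus\{0\},$$
where $j$ is the first index at which the exponents differ. By (c), either $e=o(z_{j+1})$ or $z_{j+1}=o(e)$. So this expression has constant sign and is nonintegrable, and the modulus of the quotient tends to $0$ or $\infty$.

Every nonzero polynomial in the $z_i$ therefore has a dominant monomial. The fraction field is a Hardy field containing $E$ and $y_0$. ∎

**Lemma 5.** *If a germ satisfies $a=O(t^C)$, there are germs $a_\pm$ with $a_\pm(k)=a(k\pm1)+O_\infty(1)$. In particular, shifts of $\alpha$-regular sequences are $\alpha$-regular.*

*Proof.* Take $C\notin\mathbb Z$. The germ $a_N=\sum_{j<N}(\pm1)^ja^{(j)}/j!$ satisfies $a(k\pm1)-a_N(k)=O(k^{C-N})$. Let $a_\pm$ be given by Lemma 4 for $r_k=a(k\pm1)$. Then $a_\pm-a_N=O(t^{C-N})$ along infinitely many integers, hence eventually. ∎

### 3.3 Regular inputs give regular outputs

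Let $A_k,B_k,R_k$ be semi-algebraic families evaluated at the parameter $\pi(k)$, where $\pi$ is a Hardy curve. Assume that:

* $A_k:\mathbb R^n\to\mathbb R$ is $\kappa$-strongly convex with $\ell$-Lipschitz gradient;
* $B_k$ maps $\mathbb R^n$ to $\mathbb R\cup\{+\infty\}$;
* $R_k:\mathbb R^n\to\mathbb R^n$ is $\rho(k)$-Lipschitz, for an integrable germ $\rho$.

The general scheme requires, for a constant $0\le\nu<\kappa$, that $B_k(x^k)<\infty$ and, for all $w$,
$$B_k(w)\ge B_k(x^k)+\big\langle\nabla A_k(x^{k'})+R_k(x^k)+e^k,\ w-x^k\big\rangle-\frac\nu2\|w-x^k\|^2.\tag{9}$$

**Theorem 1.** *Let $1<\alpha\le\infty$. Let $(x^k)$ be bounded and satisfy (9), with $e^k=O(k^{-\beta})$ for every $\beta<\alpha$. Then $(x^k)$ has finite length and is $(\alpha-1)$-regular.*

*Proof.* *Step 1: the scheme implies (3).* Suppose that $R_k=0$ and $\|e^k\|\le\eta(k)$. Put $G_k=B_k-A_k$, $\Delta=\|x^k-x^{k'}\|$ and $d=\|w-x^{k'}\|$. Then (9) gives
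$$\begin{aligned}G_k(w)-G_k(x^k)&\ge\frac\kappa2\Delta^2-\frac\ell2d^2-\frac\nu2(\Delta+d)^2-\eta(k)(\Delta+d)\\&\ge\frac{\kappa-\nu}4\Delta^2-C\big(d^2+\eta(k)^2\big).\end{aligned}$$
Also $\nabla A_k(x^{k'})-\nabla A_k(x^k)+e^k\in\hat\partial G_k(x^k)$. So (3) holds.

*Step 2: rescaling.* Return to the general case. Let $c$ be a bounded Hardy curve, and let $\lambda$ be a bounded germ with $\lambda\ge t^{-\beta}$, where $0\le\beta<\alpha-1$. Suppose that $u^k=(x^k-c(k))/\lambda(k)$ is bounded. We claim that $(u^k)$ has finite length.

By Lemma 5, there are germs $c_*,\lambda_*$ with $\lambda_*\sim\lambda$ and
$$x^{k'}=c_*(k)+\lambda_*(k)u^{k'}+O_\infty(1).$$
With all germs evaluated at $k$, put
$$\tilde A_k(u)=\frac{A_k(c_*+\lambda_*u)}{\lambda\lambda_*},\qquad\tilde B_k(u)=\frac{B_k(c+\lambda u)}{\lambda^2}-\frac{\langle R_k(c),u\rangle}{\lambda}.$$
Dividing (9) by $\lambda^2$ shows that $(u^k)$ satisfies (9) with these functions, with no $R$ term and with the same $\nu$. The constants $\kappa,\ell$ are multiplied by $\lambda_*/\lambda\to1$. The new error is
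$$\frac{e^k+R_k(x^k)-R_k(c)+O_\infty(1)}{\lambda}=O\big(\rho(k)+k^{-1-\epsilon}\big)$$
for some $\epsilon>0$. Step 1 and Lemma 3 prove the claim. The choice $c=0$, $\lambda=1$ shows that $(x^k)$ has finite length.

*Step 3: regularity.* Apply Lemma 4 successively to the coordinates of $x^k$. This gives a bounded Hardy curve $c$. Suppose that $x^k-c(k)$ is not $O(k^{-\beta})$ for some $0<\beta<\alpha-1$.

Apply Lemma 4 to $\log\max\{\|x^k-c(k)\|,k^{-\beta-1}\}$, and call the resulting germ $\log\lambda$. Then $\lambda$ is bounded, $\lambda\ge t^{-\beta}$, and $u^k=(x^k-c(k))/\lambda(k)$ satisfies $\limsup\|u^k\|=1$.

By Step 2, $u^k$ converges to a unit vector. By the choice of $c$, each coordinate of $u^k$ has a subsequence tending to zero. This is a contradiction. ∎

## 4 Applications to several nonconvex algorithms

In Sections 4.1–4.3, $f(x,p)$ is semi-algebraic, $\nabla_xf$ is Lipschitz in $(x,p)$, and $L$ is a Lipschitz constant in $x$. The function $g$ is proper, lower semicontinuous and semi-algebraic.

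### 4.1 Inexact proximal gradient and DC algorithms

Consider
$$x^{k+1}\in\operatorname{prox}_{hg}\big(x^k-h\nabla_xf(x^k,p^k)+e^k\big).\tag{10}$$

**Proposition 1.** *Let $0<h<1/L$, let $(p^k,e^k)$ be $\alpha$-regular with $\alpha>1$, and let $(x^k)$ be bounded. Then $(x^k)$ has finite length and is $(\alpha-1)$-regular. If $e^k\to0$, its limit is a critical point of $f(\cdot,p^*)+g$, where $p^*=\lim p^k$.*

*Proof.* By Lemma 5, $(p^{k-1},e^{k-1})$ is $\alpha$-regular, with some curve $(\pi,\varepsilon)$. Then (9) holds with $k'=k-1$, $\nu=0$, $R_k=0$ and
$$A_k(x)=\tfrac12\|x\|^2-hf(x,\pi(k))+\langle\varepsilon(k),x\rangle,\qquad B_k(x)=hg(x)+\tfrac12\|x\|^2.$$
Apply Theorem 1. If $e^k\to0$, lower semicontinuity lets us pass to the limit in the inequality defining the proximal point. This gives $x^*\in\operatorname{prox}_{hg}(x^*-h\nabla_xf(x^*,p^*))$, so $x^*$ is critical. ∎

The stepsize bound is used only to make $A_k$ strongly convex. Suppose that $f=f_1-f_2$, where both terms satisfy our assumptions and $f_2$ is convex in $x$. Then (10) is the inexact DC algorithm considered in [17], and the proposition holds with $L$ the Lipschitz constant of $\nabla_xf_1$ alone.

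### 4.2 Inexact nonconvex ADMM

For $\min\{g(x)+f(y,p):x=y\}$, ADMM with penalty $1/h$ and scaled multiplier $w$ reads
$$\begin{cases}x^{k+1}\in\operatorname{prox}_{hg}(y^k-w^k+e_1^k),\\ y^{k+1}=\operatorname{prox}_{hf(\cdot,p^k)}(x^{k+1}+w^k+e_2^k),\\ w^{k+1}=w^k+x^{k+1}-y^{k+1}.\end{cases}\tag{11}$$
The stepsize range below is the one obtained for the exact autonomous method in [18].

**Proposition 2.** *Let $0<h<1/(2L)$ and $1<\alpha<\infty$. Let $(p^k)$ be $\alpha$-regular and $e_1^k,e_2^k=O(k^{-\alpha})$. If $(x^k,y^k,w^k)$ is bounded, it has finite length and is $(\alpha-1)$-regular. Moreover, $x^k$ and $y^k$ converge to the same critical point of $f(\cdot,p^*)+g$.*

*Proof.* With a star denoting convex conjugation, put
$$H_p=2\big(\tfrac12\|\cdot\|^2-hf(\cdot,p)\big)^*-\tfrac12\|\cdot\|^2.$$
Its gradient is Lipschitz jointly with $p$, and
$$\nabla H_p\big(y-h\nabla_yf(y,p)\big)=y+h\nabla_yf(y,p).$$
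It is strongly convex with modulus $\kappa=(1-hL)/(1+hL)>1/3$.

The second and third lines of (11) give $w^{k+1}=h\nabla_yf(y^{k+1},p^k)-e_2^k$. Put $v^k=y^k-w^k+e_1^k$. Up to errors $O(k^{-\alpha})$,
$$y^k=\tfrac12\big(\nabla H_{p^{k-1}}(v^k)+v^k\big),\qquad w^k=\tfrac12\big(\nabla H_{p^{k-1}}(v^k)-v^k\big).\tag{12}$$
Since $y^{k+1}+w^{k+1}=x^{k+1}+w^k$, it follows that
$$\nabla H_{p^k}(v^{k+1})+O(k^{-\alpha})=x^{k+1}+\tfrac12\big(\nabla H_{p^{k-1}}(v^k)-v^k\big).$$

By the first line of (11), $x^{k+1}$ is a subgradient of the convex function $(hg+\frac12\|\cdot\|^2)^*$ at $v^k$. Let $\pi,\pi_-$ be Hardy curves approximating $p^k,p^{k-1}$. Then $(v^k)$ satisfies (9) with $k'=k+1$, $R_k=0$ and
$$A_k=H_{\pi(k)},\qquad B_k=\big(hg+\tfrac12\|\cdot\|^2\big)^*+\tfrac12H_{\pi_-(k)}-\tfrac14\|\cdot\|^2,\qquad\nu=\frac{1-\kappa}2<\kappa.$$

Theorem 1 applies to $(v^k)$. Its conclusions pass to $(y^k,w^k)$ by (12), and to $x^k=y^k+w^k-w^{k-1}$ by Lemma 5. In the limit, $x^*=y^*$, $w^*=h\nabla_yf(x^*,p^*)$ and $x^*\in\operatorname{prox}_{hg}(x^*-w^*)$. ∎

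### 4.3 Cascades of inexact algorithms

A *cascade* consists of $m$ algorithms running simultaneously. The $i$-th is (10), its DC form, or (11), with its own data $f_i,g_i$ and a stepsize as above. Its parameter $p^k$ consists of the current iterates of algorithms $1,\dots,i-1$. No common objective function is assumed.

**Theorem 2.** *Suppose that the iterates of a cascade are bounded, and that the noise in algorithm $i$ is $O(k^{-\alpha_i})$ with*
$$\alpha_i>m-i+1,\qquad i=1,\dots,m.$$
*Then the whole sequence has finite length. The limit of each algorithm is critical for its objective, evaluated at the limits of its predecessors. For each $i$, convergence can fail if $\alpha_i=m-i+1$, even when the other algorithms are exact.*

*Proof.* Choose $\epsilon>0$ with $\alpha_i\ge m-i+1+\epsilon$ for all $i$. We show by induction that algorithm $i$ has finite length and is $(m-i+\epsilon)$-regular, with compatible curves. By the induction hypothesis, its input is $(m-i+1+\epsilon)$-regular. Proposition 1 or 2 completes the step and gives criticality.

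For sharpness, take the scalar cascade
$$x_1^{k+1}=x_1^k+e_1^k,\qquad x_j^{k+1}=x_j^k+x_{j-1}^k+e_j^k\quad(j\ge2).$$
It has the form (10), with $g_j=0$, $f_1=0$ and $hf_j=-x_jx_{j-1}$. Let $\mathrm D$ be the forward difference and $s_k=\sin\log(k+1)$. Put $x_j=\mathrm D^{m-j}s$ for $j\ge i$, and $x_j=0$ for $j<i$.

The only nonzero noise is $e_i=\mathrm D^{m-i+1}s=O(k^{-(m-i+1)})$. All iterates are bounded, but $x_m=s$ does not converge. ∎

For $m=1$, the threshold is the condition $\alpha>1$ of [17]. Without external noise, every bounded cascade converges, however slow its components are.

### 4.4 Exact proximal gradient algorithm

Theorem 1 leaves room for oscillations smaller than every power of $k$. These can matter: an exponentially small coordinate decides the support of an iterate. To exclude them, we apply Theorem 1 to the displacement of the iterates from a semi-algebraic manifold. This displacement follows an inexact scheme even though the algorithm is exact.

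In this subsection, $f$ and $g$ are as in (1), $0<h<1/L$, and $\operatorname{prox}_{hg}$ is single-valued and Lipschitz on $\mathbb R^n$. Put
$$S=\mathrm{Id}-h\nabla f,\qquad T=\operatorname{prox}_{hg}\circ S,$$
and let $x^{k+1}=T(x^k)$ be bounded. The maps $S^{-1}$ and $\operatorname{prox}_{hg}$ are Lipschitz gradients of convex semi-algebraic functions. Both $S$ and $S^{-1}$ are strongly monotone.

For real sequences, write $a\approx b$ if $a_k=b_k(1+O_\infty(1))$. For vector sequences, write $p\equiv q$ if $Q(p)\approx Q(q)$ for every real polynomial $Q$. We identify germs with their values at the integers, and use three terms.

* A sequence $p$ is *tame* if $p\equiv\pi$ for some Hardy curve $\pi$. Its *dimension* is the transcendence degree of $\pi$ over $\mathbb R$.
* A sequence is *rapid* if it is $O(e^{-Ck})$ for every $C$.
* Let $\xi$ be tame of dimension $d$ in $\mathbb R^d$. A sequence is *negligible* for $\xi$ if it is $O_\infty(\operatorname{dist}(\xi^k,Z))$ for every nonempty nowhere dense semi-algebraic $Z\subset\mathbb R^d$.

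Every polynomial has eventually constant sign along a tame sequence.

**Lemma 6.**

1. *If $p\equiv q$, then $\phi(p)\approx\phi(q)$ for every semi-algebraic function $\phi$.*
2. *If $p\equiv\pi$ and $(\pi,\omega)$ is a Hardy curve, then $(p,w)\equiv(\pi,\omega)$ for some sequence $w$.*
3. *If $p\equiv q$ and $\Theta$ is semi-algebraic and Lipschitz, then for every sequence $v$,*
$$\Theta(p+v)-\Theta(p)=\Theta(q+v)-\Theta(q)+O_\infty(\|v\|).$$
4. *If $\delta$ is negligible for $\xi$, then $\xi+\delta\equiv\xi$.*

*Proof.* An $O_\infty$ estimate holds if and only if it holds along every free ultrafilter. Equip the corresponding ultrapower of $\mathbb R$ with the valuation ring of elements bounded by a power of $k$. Its maximal ideal consists of the elements $O_\infty(1)$.

(1) In the ultrapower, $Q(q)\mapsto Q(p)$ extends to an order isomorphism $\iota$ between the real closures of $\mathbb R(q)$ and $\mathbb R(p)$. It sends $\phi(q)$ to $\phi(p)$.

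Let $\mathcal F$ be the first real closure. Every nonzero $b\in\mathcal F$ has a power $b^j=au$, where $a\in\mathbb R(q)$ and $u$ lies between two positive real numbers. So $\iota$ preserves the valuation. It induces the identity on the residue field of $\mathbb R(q)$. Being order preserving, it also induces the identity on the residue field of $\mathcal F$, which is an algebraic extension. Thus $\iota u\approx u$, and hence $\iota b\approx b$.

(2) Add one coordinate at a time. Let $\mathcal F$ be the field of semi-algebraic functions of $\pi$, and put $\iota\phi(\pi)=\phi(p)$. We may assume that $\omega\notin\mathcal F$. Polynomials over $\mathcal F$ split into factors $X-a$ and $(X-a)^2+b^2$. So it suffices to find $w$ with
$$w-\iota a\approx\omega-a\qquad(a\in\mathcal F).\tag{13}$$

Suppose that for some $a_0\in\mathcal F$, no $b\in\mathcal F$ satisfies $\omega-a_0\approx b$. Then $|a-a_0|\le k^C|\omega-a|$ for each $a$, and $w=\iota a_0+\omega-a_0$ satisfies (13).

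Otherwise, each $\omega-a$ is $\approx$ to an element of $\mathcal F$. The value group of $\mathcal F$ has finite rational rank, so it is countable. We can thus choose $a_j\in\mathcal F$ with $\omega-a_{j+1}=O_\infty(|\omega-a_j|)$, such that each $a\in\mathcal F$ satisfies $\omega-a_j=O_\infty(|\omega-a|)$ for some $j$.

The first $N$ of the inequalities $|w-\iota a_j|\le2|\omega-a_j|$ hold for $w=\iota a_{N+1}$. A diagonal sequence satisfies all of them, and hence (13).

(3) The proof of (2) also works inside an ultrapower, for arbitrary elements. It gives $\tilde v$ with $(p,v)\equiv(q,\tilde v)$ there. Then $\tilde v=v+O_\infty(\|v\|)$. Apply (1) to the coordinates of $\Theta(p+v)-\Theta(p)$, and use the Lipschitz property.

(4) Let $Q$ be a nonconstant polynomial. Let $Z$ be the set of points at which some coordinate is the real part of a complex zero of $Q$, viewed as a polynomial in that coordinate. This set is semi-algebraic and nowhere dense. Factoring gives $|\partial_iQ/Q|\le\deg Q/\operatorname{dist}(\cdot,Z)$. Integrate from $\xi^k$ to $\xi^k+\delta^k$. ∎

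Call a tame sequence $p$ in $\mathbb R^n$, of dimension $d$, a *shadow* if for every nonempty semi-algebraic $Z$ with $\dim Z<d$,
$$\operatorname{dist}(p^k,Z)\ge e^{-Ck}\ \text{ for some }C,\qquad x^k-p^k=O_\infty(\operatorname{dist}(p^k,Z)).$$
A constant sequence is a shadow of dimension zero. Fix a shadow $p$ of maximal dimension $d$.

The shadow lies on the graph of a semi-algebraic $C^1$ map $\theta_0$ over an open set $U$ in a coordinate subspace $\mathbb R^I$, with $|I|=d$. Choosing $I$ to maximize the corresponding minor of the tangent space makes $D\theta_0$ bounded. Let $J$ be the complementary set of indices.

Given a nowhere dense semi-algebraic $Z\subset\mathbb R^I$, let $Z'$ be the part of the closure of the graph lying over $\overline Z\cup\partial U$. Then $\dim Z'<d$. Lifting a segment to the graph gives $\operatorname{dist}(p,Z')\le C\operatorname{dist}(p_I,Z)$. So $x-p$ is negligible for $p_I$. By Lemma 6,
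$$x_I\equiv\pi$$
for an algebraically independent Hardy curve $\pi$ in $\mathbb R^I$. From now on, "negligible" refers to $x_I$. We record three consequences.

* **(P1)** Rapid sequences are negligible. Every semi-algebraic function of $x_I^k$ is eventually zero or has modulus between $e^{-Ck}$ and $e^{Ck}$. For polynomials this follows from the Łojasiewicz distance inequality, and it passes to algebraic functions by the bounds on roots of polynomials.
* **(P2)** On a ball of negligible radius around $x_I^k$, each semi-algebraic function is $C^1$. It and its partial derivatives vary there by factors $1+O_\infty(1)$. This follows from Lemma 6(1) and (4).
* **(P3)** Call a semi-algebraic map $\theta$ *admissible* if $z_\theta=x_J-\theta(x_I)$ is negligible. Then $\theta_0$ is admissible, and $D\theta(x_I)$ is bounded for every admissible $\theta$.

To prove (P3), let $\phi$ be a coordinate of $\theta-\theta_0$ that does not vanish along $x_I$. The displacement $\phi(x_I)e_i$ is negligible. By (P2) it changes $\phi$ by $O_\infty(|\phi|)$, so $\partial_i\phi(x_I)=O_\infty(1)$. If $\phi$ vanishes along $x_I$, so does its gradient.

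**Lemma 7.** *If $\theta$ is admissible and $z=z_\theta$ is not rapid, there is a Hardy curve $\omega$ with $z=\omega+O_\infty(\|\omega\|)$.*

*Proof.* For some $C$ we have $\|z^k\|\ge e^{-Ck}$ infinitely often. Lemma 4, applied to $\log\max\{\|z^k\|,e^{-(C+1)k}\}$, gives a germ $\lambda$ with $\limsup\|z^k\|/\lambda(k)=1$. Since $\log\lambda=O(t)$, the ratios $\lambda(k\pm1)/\lambda(k)$ are bounded. Also $\lambda$ is negligible, because the required inequalities between germs hold at infinitely many integers.

Put
$$P(\xi)=(\xi,\theta(\xi)),\qquad\mathcal N(x)=x_J-\theta(x_I),\qquad W(\xi)=[-D\theta(\xi),\ \mathrm{Id}].$$
Consider the vector field
$$\xi\mapsto DP(x_I^k)^{\top}\big(S(P(\xi))-S(x^k)\big).$$
On the sphere $\|\xi-x_I^k\|=C_1\lambda(k)$, the vectors $P(\xi)-x^k$ and $DP(x_I^k)(\xi-x_I^k)$ differ by at most $2\lambda(k)$. By strong monotonicity, the field points outward if $C_1$ is large. By Brouwer's theorem it has a zero $\xi^k$ inside. (For $d=0$ there is nothing to choose.)

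With $q^k=P(\xi^k)$, we obtain $\xi\equiv\pi$, $x^k-q^k=O(\lambda(k))$ and
$$S(x^k)-S(q^k)=\lambda(k)W(x_I^k)^{\top}y^k\tag{14}$$
for a bounded sequence $y^k$.

The sequence $x^k-T(q^{k-1})$ is $O(\lambda(k))$, hence negligible. Therefore
$$(\xi^{k+1})_k\equiv(x_I^{k+1})_k\equiv(T(q^k)_I)_k\equiv\pi_+,\qquad\text{where }\pi_+=T(P(\pi))_I.$$
Lemma 5, applied to $\log\lambda$, gives a germ with $\lambda_+(k)\approx\lambda(k+1)$. For $\Theta_1=S^{-1}$ and $\Theta_2=\operatorname{prox}_{hg}$, define
$$\Theta_j[\xi,s](y)=\frac{\Theta_j\big(S(P(\xi))+sW(\xi)^\top y\big)-\Theta_j\big(S(P(\xi))\big)}s.$$

Apply $\Theta_1$ and $\Theta_2$ to the two points in (14). Linearize $\mathcal N$ by (P2) and (P3), and replace the base points by Hardy curves using Lemma 6. With germs evaluated at $k$, and up to errors $O_\infty(\lambda)$, we get
$$\begin{aligned}
z^k&=\lambda\,W(\pi)\,\Theta_1[\pi,\lambda](y^k),\\
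z^{k+1}&=\lambda_+W(\pi_+)\,\Theta_1[\pi_+,\lambda_+](y^{k+1}),\\
z^{k+1}&=\mathcal N(T(P(\pi)))+\lambda\,W(\pi_+)\,\Theta_2[\pi,\lambda](y^k).
\end{aligned}\tag{15}$$
The last line also uses $\mathcal N(T(q^k))=O(\lambda)$.

Equate the last two lines and divide by $\lambda$. This is the scheme (9) for $(y^k)$, with $k'=k+1$, $\nu=0$, $e^k=O_\infty(1)$ and
$$\begin{gathered}\nabla A_k=\frac{\lambda_+}\lambda W(\pi_+)\Theta_1[\pi_+,\lambda_+],\qquad\nabla B_k=\frac{\mathcal N(T(P(\pi)))}\lambda+W(\pi)\Theta_2[\pi,\lambda],\\ R_k=\big(W(\pi)-W(\pi_+)\big)\Theta_2[\pi,\lambda].\end{gathered}$$

The first two maps are gradients of convex semi-algebraic functions. The first is uniformly Lipschitz and strongly monotone, because $W$ is bounded and $\|W^\top y\|\ge\|y\|$. Finally,
$$W(\pi_+(k))=W(\pi(k+1))+O_\infty(1),$$
and $W(\pi)$ is a bounded Hardy curve. So the germ $\|W(\pi)-W(\pi_+)\|$ is integrable.

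By Theorem 1, $(y^k)$ is $\infty$-regular. The first line of (15) now gives $z=\omega+O_\infty(\lambda)$ for a Hardy curve $\omega$. By the choice of $\lambda$, we have $\|\omega\|\sim\lambda$. ∎

**Lemma 8.** *There is an admissible $\theta$ for which $z_\theta$ is rapid.*

*Proof.* Suppose not. Say that $\tilde\theta$ *improves* $\theta$ if $z_{\tilde\theta}=O_\infty(\|z_\theta\|)$. We first find admissible maps $\theta_1,\theta_2,\dots$ and a Hardy curve $c=(\pi,c_J)$ such that
$$z_{\theta_j}=c_J-\theta_j(\pi)+O_\infty(\lambda_j),\qquad\lambda_j=\|c_J-\theta_j(\pi)\|,\tag{16}$$
and such that no map improves every $\theta_j$.

If some admissible $\theta$ cannot be improved, take all $\theta_j=\theta$ and $c_J=\theta(\pi)+\omega$, with $\omega$ from Lemma 7.

Otherwise, each admissible $\theta$ has an improvement $\tilde\theta$. Then $z_\theta=\omega_\theta+O_\infty(\|\omega_\theta\|)$, where $\omega_\theta=(\tilde\theta-\theta)(\pi)\ne0$. By the countability used in Lemma 6(2), we can choose $\theta_j$, each improving its predecessor, so that every admissible map is improved by one of them.

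A diagonal argument gives a bounded sequence $r$ with $\|r-\theta_j(\pi)\|\le2\|\omega_{\theta_j}\|$ for every $j$. Apply Lemma 4 to its coordinates. By (P1), the resulting curve satisfies $c_J-\theta_j(\pi)=O(\|\omega_{\theta_j}\|)$ for every $j$. Using this estimate for $j+1$ proves (16).

Call a sequence *tiny* if it is $O_\infty(\lambda_j)$ for every $j$. Tiny sequences are negligible, and no $z_\theta$ is tiny. Each $\lambda_j$ is bounded below by some $e^{-Ct}$, since $z_{\theta_j}$ is not rapid.

Choose a closed semi-algebraic set $M\subset\mathbb R^n$ of least dimension $\tilde d$ such that $\operatorname{dist}(c,M)$ is tiny. Let $\tilde\pi$ be a nearest point to $c$ in $M$, chosen semi-algebraically. If $\dim Z<\tilde d$, minimality gives
$$\operatorname{dist}(\tilde\pi,Z)\ge t^{-N}\lambda_j\quad\text{for some }N,j.\tag{17}$$
In particular, $\tilde\pi$ has transcendence degree $\tilde d$.

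By Lemma 6(2), there is $\tilde p$ with $(x_I,\tilde p)\equiv(\pi,\tilde\pi)$. Then $\tilde p_I-x_I$ is tiny, and for every $j$,
$$\tilde p_J-\theta_j(x_I)=\tilde\pi_J-\theta_j(\pi)+O_\infty(\lambda_j)=z_{\theta_j}+O_\infty(\lambda_j).$$
So $x-\tilde p$ is tiny. By (17), $\tilde p$ is a shadow, and hence $\tilde d\le d$.

But $\tilde p_I\equiv x_I$ already has dimension $d$. Therefore $\tilde p_J=\theta(\tilde p_I)$ for a semi-algebraic map $\theta$. The sequence $(\theta-\theta_0)(\tilde p_I)$ is negligible, so $(\theta-\theta_0)(x_I)$ is negligible too. Thus $\theta$ is admissible. By (P2) and (P3), $z_\theta=O(\|x-\tilde p\|)$ is tiny, a contradiction. ∎

**Theorem 3.** *Let $f$ be semi-algebraic with $L$-Lipschitz gradient, and let $g$ be proper, lower semicontinuous and semi-algebraic. Let $0<h<1/L$, and let $(x^k)$ be a bounded sequence generated by (2) with $e^k=0$.*

1. *If $\operatorname{prox}_{hg}$ is single-valued and Lipschitz on $\mathbb R^n$, for example if $g$ is convex, then there is a tame sequence $p$ with $x^k-p^k=O(e^{-Ck})$ for every $C$.*
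2. *If $g$ is convex polyhedral, then $(x^k)$ itself is tame. In particular, each semi-algebraic set contains $x^k$ either for all large $k$ or for only finitely many $k$.*

*Proof.* Take $\theta$ from Lemma 8, and keep the notation $P,\mathcal N,z$. Part 1 holds with $p=P(x_I)$. For part 2, we show that $z$ is eventually zero.

We first find a point of the graph that $T$ maps to $p^{k+1}$. The sequence $\mathcal N(T(p^k))$ is rapid and is a semi-algebraic function of $x_I^k$. By (P1), it is eventually zero.

Put $\tau(\xi)=T(P(\xi))_I$. The difference $\tau(x_I^k)-x_I^{k+1}$ is rapid, so these two sequences are equivalent and have dimension $d$. Hence $x_I^k=\psi(\tau(x_I^k))$ for a semi-algebraic map $\psi$. Let $q^k=P(\psi(x_I^{k+1}))$.

Equivalent sequences satisfy the same semi-algebraic identities. Therefore
$$q\equiv p,\qquad T(q^k)=p^{k+1}.$$
By (P1) and (P2), applied to $D\psi$, the sequence $x-q$ is rapid. By (P3),
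$$\|z^k\|=\|\mathcal N(x^k)-\mathcal N(q^k)\|\le C\|x^k-q^k\|.\tag{18}$$

Now write $hg$ as a finite maximum of affine functions on a polyhedron. By (P1), the same pieces and constraints are active at all late $p^k$ and $q^k$, and the others have slack at least $e^{-Ck}$. Thus
$$\mathcal D=\partial(hg)(p^k)=\partial(hg)(q^k)$$
is a fixed polyhedron. For $\|v\|\le e^{-Ck}$, with a larger $C$, the difference $hg(p^k+v)-hg(p^k)$ is the support function of $\mathcal D$ at $v$.

Put $\zeta^k=S(q^k)-T(q^k)\in\mathcal D$ and $\delta^k=S(x^k)-S(q^k)$. Moreau's decomposition gives
$$x^{k+1}-p^{k+1}=(\mathrm{Id}-\Pi_{\mathcal D})(\zeta^k+\delta^k).$$
By (P1) again, the normal cone $\mathcal K$ of $\mathcal D$ at $\zeta^k$ is eventually fixed, and the inactive constraints of $\mathcal D$ have slack at least $e^{-Ck}$. Since $\delta$ is rapid,
$$x^{k+1}-p^{k+1}=\Pi_{\mathcal K}(\delta^k).\tag{19}$$

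In particular, $x^k-p^k\in\mathcal K$. Every $\zeta\in\mathcal D$ is a subgradient at both $p^k$ and $q^k$, so $\langle\zeta,p^k-q^k\rangle$ is constant on $\mathcal D$. Hence $p^k-q^k\in\mathcal K$, and $v=x^k-q^k$ belongs to $\mathcal K$. By (19),
$$\|z^{k+1}\|\,\|v\|\ge\langle\Pi_{\mathcal K}(\delta^k),v\rangle\ge\langle\delta^k,v\rangle\ge(1-hL)\|v\|^2.$$
With (18), this gives $\|z^{k+1}\|\ge C^{-1}\|z^k\|$. A rapid sequence with this property is eventually zero. ∎

**Corollary 1.** *Under the assumptions of Theorem 3(2), the support of $x^k$, its sign pattern, and the active pieces and constraints of $g$ at $x^k$ are eventually constant. Every real semi-algebraic function of $x^k$ is eventually monotone. If $(x^k)$ is not eventually constant and $x^*$ is its limit, then*
$$\frac{x^k-x^*}{\|x^k-x^*\|},\qquad\frac{x^{k+1}-x^k}{\|x^{k+1}-x^k\|},\qquad\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}$$
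*all converge.*

*Proof.* The first assertion concerns finitely many semi-algebraic sets. For the second, the semi-algebraic function $\phi\circ T-\phi$ has eventually constant sign along the iterates. The displayed quantities are bounded semi-algebraic functions of $x^k$. ∎

**Remark 1.** At a degenerate limit, the final active set of the iterates may differ from that of $x^*$. The corollary says that it stops changing. The constant $1/L$ cannot be increased: for $f(x)=Lx^2/2$, $g=0$ and $1/L<h<2/L$, nonzero iterates alternate in sign.

## 5 Conclusion

For bounded iterates of the semi-algebraic algorithms treated here, closeness to a Hardy curve passes from input to output, at the cost of one power of $k$. This gives convergence of cascades with sharp noise thresholds. Applied to displacements from semi-algebraic manifolds, the same theorem gives exact non-oscillation of the noise-free proximal gradient algorithm with a convex polyhedral regularizer and stepsize below $1/L$.

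Two questions remain open. We have not removed the superexponential correction for general regularizers. We also have not treated the alternating linearized and reweighted algorithms of [17].

## References

1. M. Aschenbrenner, L. van den Dries, J. van der Hoeven, *Asymptotic Differential Algebra and Model Theory of Transseries*, Annals of Mathematics Studies 195, Princeton University Press, 2017.
2. M. Aschenbrenner, L. van den Dries, J. van der Hoeven, The theory of maximal Hardy fields, arXiv:2408.05232.
3. M. Aschenbrenner, L. van den Dries, J. van der Hoeven, Filling gaps in Hardy fields, arXiv:2308.02446.
4. H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013).
5. P. Bégout, J. Bolte, T. Mariotti, F. Silva, Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent, arXiv:2604.11213.
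6. E. Belilovsky, M. Eickenberg, E. Oyallon, Decoupled greedy learning of CNNs, arXiv:1901.08164.
7. S. Bonettini, P. Ochs, M. Prato, S. Rebegoldi, An abstract convergence framework with application to inertial inexact forward–backward methods, arXiv:2302.07545.
8. J. V. Burke, J. J. Moré, On the identification of active constraints, *SIAM J. Numer. Anal.* 25 (1988).
9. A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, *Ann. Inst. Fourier* 67 (2017).
10. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
11. J. Fadili, J. Malick, G. Peyré, Sensitivity analysis for mirror-stratifiable convex functions, *SIAM J. Optim.* 28 (2018).
12. P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates, *J. Optim. Theory Appl.* 165 (2015).
13. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998).
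14. K. Kurdyka, T. Mostowski, A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. of Math.* 152 (2000).
15. J. Qiu, B. Ma, X. Li, A. Milzarek, A KL-based analysis framework with applications to non-descent optimization methods, arXiv:2406.02273.
16. M. Rosenlicht, Hardy fields, *J. Math. Anal. Appl.* 93 (1983).
17. T. Sun, H. Jiang, L. Cheng, W. Zhu, A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations, arXiv:1709.04072.
18. A. Themelis, P. Patrinos, Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results, *SIAM J. Optim.* 30 (2020).
19. Non-oscillation of real analytic gradient trajectories, preprint, arXiv:2612.21513.
20. Non-oscillation of gradient trajectories for definable potentials, preprint, arXiv:2612.33902.
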